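# A Short Proof of Safety and Regret for Online Optimal Control with Affine Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits Online Gradient Descent with Buffer Zones (OGD-BZ), which controls a known linear system under bounded disturbances, adversarial convex costs, and affine constraints. Li, Das, and Li proved that OGD-BZ never violates the constraints and has $\tilde O(\sqrt T)$ policy regret. We give a short, self-contained proof of both results, for the same algorithm and under the same assumptions and parameter conditions. The proof rests on one input-to-state inequality. It places the online trajectory and the benchmark trajectory near their surrogates, and these two distances control both the constraints and the costs. The resulting regret bound improves the original one in its dependence on the memory length and the dimensions.

## 1 Introduction

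A controller that learns during operation must often respect physical limits at every stage. A basic model is the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0, \tag{1}$$

with bounded disturbances $w_t$ and constraints

$$D_xx_t\le d_x,\qquad D_uu_t\le d_u. \tag{2}$$

The controller has two goals: (i) to compete with the best safe linear policy on convex costs revealed online, and (ii) to obey (2) whatever the disturbances are.

Li, Das, and Li (2021), cited below as LDL, showed that OGD-BZ meets both goals. Their proof expands states and actions in response matrices that depend on a window of past policies. It then removes this dependence twice, once from the costs and once from the constraints. It also computes the response of a policy imitating the benchmark, and it bounds the cost of tightening the constraints by perturbing a lifted polytope. This raises a question:

*Q: can both guarantees be obtained directly from the stability of the system?*

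**Our Contributions.** We show that they can. Every controller, including the linear benchmark, can be viewed as feeding an input into one fixed stable system. The surrogate used by OGD-BZ is a trajectory of that same system. Hence it suffices to compare inputs, and this is easy: the online parameters move slowly, and the benchmark's input is a geometrically decaying series. The table shows what this removes from the proof.

| Ingredient in LDL | Replacement |
|---|---|
| Bounds on response matrices, and an induction bounding the state | Lemma 1 |
| Costs with memory, coupled constraint functions, and a Lipschitz analysis of each | One distance (Lemma 2), used for both goals |
| Telescoping computation of the imitating policy's response | The tail of a geometric series (Lemma 3) |
| Lifted polytope, its diameter, and a perturbation result | One convex combination |

No earlier lemma on online control or online learning is assumed.

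**Related Work.**

*Constrained online control.* The closest later work is Jiang, Hutchinson, and Alizadeh (2025), who extend OGD-BZ to convex constraints and adversarial disturbances. They already avoid the lifted polytope, and remove the number of constraints from the regret, by mixing the benchmark with a strictly safe policy. The last row of the table is a direct form of their argument. They retain the response matrices and separate approximation arguments for safety and cost, so the first three rows are the simplification offered here. They also assume strict safety over an infinite horizon, and their regret theorem restricts the buffer to less than half the safety margin. Neither restriction is needed below.

*Unconstrained online control.* Disturbance-action policies, the surrogate obtained by restarting from zero, and the imitating policy $\mathbf M(K)$ come from Agarwal et al. (2019). Comparing controllers through their inputs to a stabilized system is used by Simchowitz, Singh, and Hazan (2020). Xu (2026) builds a general reduction on the dynamics of a tracking error. The gradient descent calculation is that of Zinkevich (2003).

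*Robust control.* Lemma 1 is the standard linear case of input-to-state stability (Jiang and Wang 2001). Tightening constraints by a bound on a tracking error is the principle of tube-based model predictive control (Mayne, Seron, and Raković 2005).

**Notations and Conventions.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. A state-action pair $z=(x,u)$ has norm $|z|=\max(\|x\|,\|u\|)$. We abbreviate (2) as $Dz_t\le d$, a system with $k_c$ rows, and $\mathbf 1$ is the vector of ones. With $\bar D=\max(\|D_x\|_\infty,\|D_u\|_\infty)$, we have $\|Dz\|_\infty\le\bar D|z|$. All signals vanish at negative times.

## 2 Problem Formulation

The setting is that of LDL. States lie in $\mathbb R^n$, actions in $\mathbb R^m$, and disturbances in $\mathcal W=\{w:\|w\|_\infty\le\bar w\}$. The system and the constraints are known. The costs $c_0,\dots,c_T$ form an arbitrary fixed sequence, and $c_t$ is revealed once $u_t$ has been chosen. A controller $\mathcal A$ has total cost $J_T(\mathcal A)=\mathbb E\sum_{t=0}^Tc_t(z_t)$.

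**Definition 1 (Safety).** For $\epsilon_0\ge0$, a controller is *$\epsilon_0$-strictly safe* if $Dz_t\le d-\epsilon_0\mathbf 1$ for all $0\le t\le T$ and all disturbances in $\mathcal W$. It is *safe* if this holds with $\epsilon_0=0$.

**Benchmark Policy and Policy Regret.** Fix $\kappa\ge1$ and $\gamma\in(0,1]$. Put $\rho=1-\gamma$, $\kappa_B=\max(\|B\|,1)$, and $A_K=A-BK$.

**Definition 2 (Strong stability; Cohen et al. 2018).** A gain $K$ is *$(\kappa,\gamma)$-strongly stable* if $A_K=Q^{-1}LQ$ for some $Q,L$ with $\|L\|\le\rho$, and $\|Q\|,\|Q^{-1}\|,\|K\|\le\kappa$.

Since $A_K^j=Q^{-1}L^jQ$, such a gain satisfies

$$\|A_K^j\|\le\kappa^2\rho^j\qquad(j\ge0). \tag{3}$$

Let $\mathcal K$ consist of the $(\kappa,\gamma)$-strongly stable gains for which $u_t=-Kx_t$ is safe. Denote the trajectory of this policy by $z_t^K=(x_t^K,u_t^K)$. The policy regret is

$$\mathrm{Reg}(\mathcal A)=J_T(\mathcal A)-\min_{K\in\mathcal K}J_T(K).$$

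**Assumption 1.** The disturbances are i.i.d. with values in $\mathcal W$.

**Assumption 2.** Each $c_t$ is convex and differentiable. There is $G>0$ such that, for every $b$, $|z|\le b$ implies $\|\nabla_xc_t(z)\|,\|\nabla_uc_t(z)\|\le Gb$.

**Assumption 3.** Some $K_*\in\mathcal K$ is $\epsilon_*$-strictly safe, with $\epsilon_*>0$.

## 3 Preliminaries

### 3.1 The Stabilized System

Fix a $(\kappa,\gamma)$-strongly stable gain $\mathbb K$. For any controller, call $v_s=u_s+\mathbb Kx_s$ its *input*. Then (1) becomes

$$x_{s+1}=A_{\mathbb K}x_s+Bv_s+w_s,\qquad z_s=(x_s,\ v_s-\mathbb Kx_s). \tag{4}$$

A solution of (4) on a time interval is called a *run*. By linearity, the difference of two runs is a run.

### 3.2 Disturbance-Action Policies

As in LDL, fix a memory length $H\in\{1,\dots,T\}$. A list $\mathbf M=(M^{[1]},\dots,M^{[H]})$ of $m\times n$ matrices prescribes the input

$$v_s(\mathbf M)=\sum_{j=1}^HM^{[j]}w_{s-j}.$$

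The admissible lists form the convex set

$$\mathcal M=\{\mathbf M:\ \|M^{[j]}\|_\infty\le2\sqrt n\,\kappa^3\rho^{j-1}\ \text{ for }1\le j\le H\}.$$

The *surrogate* $\tilde z_t(\mathbf M)=(\tilde x_t,\tilde u_t)$ is the endpoint of the run on $[t-H,t]$ with initial state $0$, inputs $v_s(\mathbf M)$, and disturbances $w_s$:

$$\tilde x_t=\sum_{i=1}^HA_{\mathbb K}^{i-1}\big(w_{t-i}+Bv_{t-i}(\mathbf M)\big),\qquad\tilde u_t=v_t(\mathbf M)-\mathbb K\tilde x_t. \tag{5}$$

It is affine in $\mathbf M$.

## 4 Online Algorithm Design

We recall the algorithm. Its loss and, for $\epsilon\in\mathbb R$, its search space are

$$\mathring f_t(\mathbf M)=\mathbb E\,c_t(\tilde z_t(\mathbf M)),$$

$$\Omega_\epsilon=\{\mathbf M\in\mathcal M:\ D\tilde z_t(\mathbf M)\le d-\epsilon\mathbf 1\ \text{ for all }t\ge0\text{ and all disturbances in }\mathcal W\}.$$

The loss is convex, and the set is compact and convex.

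These are the same objects as in LDL. Collecting coefficients in (5) gives their expansion $\tilde z_t(\mathbf M)=\sum_{k=1}^{2H}\mathring\Phi_k(\mathbf M)w_{t-k}$. The largest possible value of row $i$ of $D\tilde z_t(\mathbf M)$ is therefore their constraint function $\bar w\sum_k\|D_i^\top\mathring\Phi_k(\mathbf M)\|_1$. This formula is useful for computation, but the proof does not need it.

> **Algorithm 1: OGD-BZ (LDL).** Given $\mathbb K$, $H$, a buffer $\epsilon$, and a stepsize $\eta>0$, fix any $\mathbf M_0\in\Omega_\epsilon$. For $t=0,\dots,T$:
>
> 1. Play $u_t=-\mathbb Kx_t+v_t(\mathbf M_t)$.
> 2. Observe $c_t$ and $x_{t+1}$, and recover $w_t$ from (1).
> 3. Set $\mathbf M_{t+1}=\Pi_{\Omega_\epsilon}[\mathbf M_t-\eta\nabla\mathring f_t(\mathbf M_t)]$, projecting in the Frobenius norm.

## 5 Theoretical Results

**Preparation.** The parameter conditions involve three thresholds.

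**Definition 3.** Let

$$\epsilon_1=C_1n\sqrt m\,H\rho^H,\qquad\epsilon_2=C_2\,\eta\,n^2\sqrt m\,H^2,\qquad\epsilon_3=C_3\sqrt n\,\rho^H,$$

where

$$C_1=\frac{8\bar D\bar w\kappa^9\kappa_B}{\gamma},\qquad C_2=\frac{48\bar DG\bar w^3\kappa^{12}\kappa_B^3}{\gamma^4},\qquad C_3=\frac{2\bar D\bar w\kappa^5}{\gamma}.$$

The values $C_1$ and $C_3$ are those in the appendix of LDL. The value $C_2$ agrees with theirs up to the numerical factor that they leave unspecified. Note that $\epsilon_3\le\epsilon_1$.

**Safety of OGD-BZ.**

**Theorem 1 (Feasibility and safety).** *Let $\epsilon\ge0$ and $H\ge\log(2\kappa^2)/\log(1/\rho)$. If $\epsilon\le\epsilon_*-\epsilon_1-\epsilon_3$, then $\Omega_\epsilon\neq\emptyset$. If also $\epsilon\ge\epsilon_1+\epsilon_2$, then OGD-BZ is safe.*

**Policy Regret Bound for OGD-BZ.**

**Theorem 2 (Regret bound).** *When all conditions of Theorem 1 hold,*

$$\mathrm{Reg}(\text{OGD-BZ})\le O\Big(n^2mH^2\eta T+\frac{mn}{\eta}+mnT\rho^H+\frac{mnT\epsilon}{\epsilon_*}\Big), \tag{6}$$

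*with a hidden constant polynomial in $\kappa,\kappa_B,\gamma^{-1},\bar w,G$.*

**Discussion.** The bound in Theorem 2 of LDL is

$$O\Big(n^3mH^3\eta T+\frac{mn}{\eta}+\frac{\rho^HH^{2.5}T\,(n^3m^{1.5}+\sqrt{k_c}\,mn^{2.5})}{\epsilon_*}+\frac{\epsilon TH^{1.5}(n^2m+\sqrt{k_cmn^3})}{\epsilon_*}\Big),$$

with a constant that may also depend polynomially on $\bar D$ and $\|d\|$. Assumption 3 at $t=0$ gives $1\le\|d\|/\epsilon_*$. Thus (6) implies their bound term by term.

**Corollary 1.** *Fix the problem data, including $\epsilon_*$. Choose $H=O(\log T)$, $\eta$, and $\epsilon$ with*

$$H\ge\frac{\log\big(8(C_1+C_2)n\sqrt m\,T/\epsilon_*\big)}{\log(1/\rho)},\qquad\eta=\Theta\Big(\frac1{n^2\sqrt m\,H\sqrt T}\Big),\qquad\epsilon=\epsilon_1+\epsilon_2.$$

*For all large $T$, OGD-BZ is safe and its regret is $O(n^3m^{1.5}\sqrt T\log T)$.*

*Proof.* We have $\rho^H=O(1/T)$, $\epsilon_3\le\epsilon_1\le\epsilon_*H/(8T)$, and $\epsilon_2=O(H/\sqrt T)$. These tend to zero, so Theorems 1 and 2 apply for large $T$. Each term of (6) is $O(n^3m^{1.5}H\sqrt T)$. ∎

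### 5.1 Proof of Theorem 1

Every estimate in this subsection holds for every disturbance sequence in $\mathcal W$. Set

$$S=1+\frac{\kappa^3\kappa_B}{\gamma},\qquad R=\frac{2\kappa^3\sqrt{mn}}{\gamma},\qquad b=S(\sqrt n+R)\bar w,\qquad\ell=S\bar w\sqrt{nH},\qquad G_f=2Gb\ell.$$

The errors that will arise are

$$e_1=\kappa^3b\rho^H,\qquad e_2=\eta H\ell G_f,\qquad e_3=2\kappa^5\sqrt n\,\bar w\rho^H/\gamma.$$

We first check that the thresholds cover them. The condition on $H$ gives $1-\gamma H\le\rho^H\le\frac12$, so $1/\gamma\le2H$. Hence

$$\frac{b}{\kappa^6\kappa_B\bar w\sqrt{mn}}\le\Big(1+\frac1\gamma\Big)\Big(1+\frac2\gamma\Big)\le\frac{4+2/\gamma}{\gamma}\le\min\Big(\frac{8H}{\gamma},\frac6{\gamma^2}\Big).$$

Use the first bound in $e_1$. Use the second, together with $S\le2\kappa^3\kappa_B/\gamma$, in $e_2=2\eta GbS^2\bar w^2nH^2$. Since also $\bar De_3=\epsilon_3$, we obtain

$$\bar De_i\le\epsilon_i\qquad(i=1,2,3). \tag{7}$$

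**Lemma 1 (Input-to-state bound).** *Every run on $[t-h,t]$ satisfies*

$$|z_t|\le\kappa^3\rho^h\|x_{t-h}\|+S\max_{t-h\le s\le t}\big(\|w_s\|+\|v_s\|\big).$$

*Proof.* Call the maximum $\mu$. Unrolling (4) and using (3) gives $\|x_t\|\le\kappa^2\rho^h\|x_{t-h}\|+\kappa^2\kappa_B\mu/\gamma$. Moreover, $|z_t|\le\kappa\|x_t\|+\mu$. ∎

To apply the lemma we need bounds on inputs. A matrix with $m$ rows and $\|M^{[j]}\|_\infty\le2\sqrt n\,\kappa^3\rho^{j-1}$ satisfies

$$\|M^{[j]}\|_F\le R\gamma\rho^{j-1},\qquad\|M^{[j]}w\|\le R\bar w\gamma\rho^{j-1}\quad(w\in\mathcal W). \tag{8}$$

Summing over $j$ gives $\|\mathbf M\|_F\le R$ and $\|v_s(\mathbf M)\|\le R\bar w$ on $\mathcal M$. For arbitrary lists, Cauchy–Schwarz gives

$$\|v_s(\mathbf M)-v_s(\mathbf M')\|\le\bar w\sqrt{nH}\,\|\mathbf M-\mathbf M'\|_F. \tag{9}$$

Now apply Lemma 1 to a single run, to the difference of two surrogate runs, and to the difference of a true run and a surrogate run. In both differences the disturbance term of (4) cancels. We get:

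**(a)** A run from state $0$ with $\|v_s\|\le R\bar w$ and $w_s\in\mathcal W$ has $|z_t|\le b$. In particular, $|\tilde z_t(\mathbf M)|\le b$ on $\mathcal M$.

**(b)** For all $\mathbf M,\mathbf M'$, we have $|\tilde z_t(\mathbf M)-\tilde z_t(\mathbf M')|\le\ell\|\mathbf M-\mathbf M'\|_F$.

**(c)** For any controller and any $\mathbf M$,

$$|z_t-\tilde z_t(\mathbf M)|\le\kappa^3\rho^H\|x_{t-H}\|+S\max_{t-H\le s\le t}\|v_s-v_s(\mathbf M)\|.$$

By Assumption 2, $|\langle\nabla c_t(z),y\rangle|\le2Gb|y|$ whenever $|z|\le b$. So $c_t$ is $2Gb$-Lipschitz on that ball. The chain rule with (a) and (b) gives

$$\|\nabla\mathring f_t(\mathbf M)\|_F\le G_f\qquad(\mathbf M\in\mathcal M). \tag{10}$$

Here differentiation under the expectation is valid because the gradients are uniformly bounded on bounded sets.

It remains to use (c) twice, once for the algorithm and once for a linear policy.

**Lemma 2 (The online trajectory).** *If $\Omega_\epsilon\ne\emptyset$, the trajectory of OGD-BZ satisfies $|z_t|\le b$ and $|z_t-\tilde z_t(\mathbf M_t)|\le e_1+e_2$.*

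*Proof.* The inputs are $v_s=v_s(\mathbf M_s)$, so (a) gives the first claim. Projection is nonexpansive, so (10) gives $\|\mathbf M_{s+1}-\mathbf M_s\|_F\le\eta G_f$. By (9),

$$\|v_s-v_s(\mathbf M_t)\|\le\bar w\sqrt{nH}\cdot H\eta G_f\qquad(t-H\le s\le t),$$

where the left side is zero if $s<0$. Apply (c) with $\|x_{t-H}\|\le b$. ∎

**Lemma 3 (The benchmark trajectory).** *Let $K\in\mathcal K$ be $\epsilon_0$-strictly safe, with $\epsilon_0\ge0$. There is $\mathbf M(K)\in\Omega_{\epsilon_0-\epsilon_1-\epsilon_3}$ such that, for all $t$,*

$$|z_t^K|\le b,\qquad|z_t^K-\tilde z_t(\mathbf M(K))|\le e_1+e_3/2.$$

*Proof.* We have $x_s^K=\sum_{j\ge1}A_K^{j-1}w_{s-j}$. By (3), $\|x_s^K\|\le\kappa^2\sqrt n\,\bar w/\gamma$, and so $\kappa^3\rho^H\|x_s^K\|\le e_3/2$. The input of this controller is

$$v_s=(\mathbb K-K)x_s^K=\sum_{j\ge1}M^{[j]}w_{s-j},\qquad M^{[j]}:=(\mathbb K-K)A_K^{j-1}.$$

For every $j\ge1$, (3) gives $\|M^{[j]}\|_\infty\le\sqrt n\,\|M^{[j]}\|\le2\sqrt n\,\kappa^3\rho^{j-1}$. Let $\mathbf M(K)\in\mathcal M$ consist of the first $H$ of these matrices. By (8),

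$$\|v_s\|\le R\bar w,\qquad\|v_s-v_s(\mathbf M(K))\|\le R\bar w\rho^H.$$

Since $SR\bar w\rho^H\le e_1$, facts (a) and (c) give the two stated inequalities.

For membership in $\Omega_{\epsilon_0-\epsilon_1-\epsilon_3}$, take any $t\ge0$. Let $\hat z$ be the pair that $K$ reaches from state $0$ after $H$ stages with disturbances $w_{t-H},\dots,w_{t-1}$. As $H\le T$, we have $D\hat z\le d-\epsilon_0\mathbf 1$. Also $z_t^K-\hat z=(y,-Ky)$ with $y=A_K^Hx_{t-H}^K$, so $|z_t^K-\hat z|\le e_3/2$. Therefore $|\tilde z_t(\mathbf M(K))-\hat z|\le e_1+e_3$, and (7) yields

$$D\tilde z_t(\mathbf M(K))\le d-(\epsilon_0-\epsilon_1-\epsilon_3)\mathbf 1.\qquad∎$$

*Proof of Theorem 1.* Lemma 3 gives $\mathbf M(K_*)\in\Omega_{\epsilon_*-\epsilon_1-\epsilon_3}\subseteq\Omega_\epsilon$, so this set is nonempty. Since $\mathbf M_t\in\Omega_\epsilon$, Lemma 2 and (7) give

$$Dz_t\le D\tilde z_t(\mathbf M_t)+(\epsilon_1+\epsilon_2)\mathbf 1\le d-(\epsilon-\epsilon_1-\epsilon_2)\mathbf 1\le d.\qquad∎$$

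**Remark 1.** Lemma 2 does not use $t\le T$. The same argument with $\eta=0$ shows that any fixed $\mathbf M\in\Omega_\epsilon$ is safe for all time, which is Remark 4 of LDL.

### 5.2 Proof of Theorem 2

Fix $K\in\mathcal K$. We move its imitation toward the strictly safe policy by setting

$$\lambda=\frac{\epsilon+\epsilon_1+\epsilon_3}{\epsilon_*}\in[0,1],\qquad\mathbf N=(1-\lambda)\mathbf M(K)+\lambda\mathbf M(K_*).$$

Apply Lemma 3 to $K$ with $\epsilon_0=0$ and to $K_*$ with $\epsilon_0=\epsilon_*$. Because $\tilde z_t$ is affine and bounded by $b$ on $\mathcal M$,

$$\mathbf N\in\Omega_{\lambda\epsilon_*-\epsilon_1-\epsilon_3}=\Omega_\epsilon,\qquad|\tilde z_t(\mathbf N)-z_t^K|\le2b\lambda+e_1+e_3. \tag{11}$$

Since $\mathbf N\in\Omega_\epsilon$, nonexpansiveness of the projection, convexity of $\mathring f_t$, and (10) give

$$\|\mathbf M_{t+1}-\mathbf N\|_F^2\le\|\mathbf M_t-\mathbf N\|_F^2-2\eta\big(\mathring f_t(\mathbf M_t)-\mathring f_t(\mathbf N)\big)+\eta^2G_f^2.$$

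Summing over $t$ and using $\|\mathbf M_0-\mathbf N\|_F\le2R$, we get

$$\sum_{t=0}^T\big(\mathring f_t(\mathbf M_t)-\mathring f_t(\mathbf N)\big)\le\frac{2R^2}{\eta}+\frac{(T+1)\eta G_f^2}{2}. \tag{12}$$

The points $z_t$, $\tilde z_t(\mathbf M_t)$, $\tilde z_t(\mathbf N)$, and $z_t^K$ all lie in the ball $|z|\le b$, where $c_t$ is $2Gb$-Lipschitz. By Lemma 2 and (11),

$$c_t(z_t)-c_t(z_t^K)\le c_t(\tilde z_t(\mathbf M_t))-c_t(\tilde z_t(\mathbf N))+2Gb\,(2e_1+e_2+e_3+2b\lambda).$$

The functions $\mathring f_t$ are deterministic, and hence so are the iterates $\mathbf M_t$. Taking expectations, summing, and applying (12) gives

$$J_T(\text{OGD-BZ})-J_T(K)\le\frac{2R^2}{\eta}+(T+1)\Big[\frac{\eta G_f^2}{2}+2Gb\,(2e_1+e_2+e_3)+4Gb^2\lambda\Big].$$

The right side does not depend on $K$. From the definitions,

$$R^2,\ b^2=O(mn),\qquad G_f^2=O(n^2mH),\qquad2Gb\,e_2=\eta HG_f^2,\qquad b(e_1+e_3)=O(mn\rho^H).$$

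Finally, $\epsilon_3\le\epsilon_1\le\epsilon$ gives $\lambda\le3\epsilon/\epsilon_*$. Substituting these estimates proves (6). ∎

**Remark 2.** Independence of the disturbances was never used. If the algorithm uses the realized loss $c_t(\tilde z_t(\mathbf M))$ in place of $\mathring f_t(\mathbf M)$, as in Jiang, Hutchinson, and Alizadeh (2025), the same proof without expectations gives (6) for every disturbance sequence in $\mathcal W$.

## 6 Conclusion and Future Work

Both guarantees for OGD-BZ follow from two distance estimates, each obtained by comparing inputs to one stable system. Applying the constraint matrix to these distances gives feasibility and safety. Applying the Lipschitz bound on the costs, with one convex combination and the usual gradient descent calculation, gives the regret. A natural next question is whether the same comparison shortens the analysis for unknown dynamics, where model error would enter (4) as an additional disturbance.
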